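# A short convergence proof for the NBT iteration for the three-by-three block saddle-point problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Xiong showed that the iteration induced by their new block triangular (NBT) preconditioner converges for all positive values of its two parameters, provided the leading block of the saddle-point matrix is symmetric positive definite and the two coupling blocks have full row rank. We give a short, self-contained proof under the same assumptions. Every nonzero eigenvalue of the iteration matrix has the form $q/(a+\bar q)$ with $a>0$ and $\operatorname{Re}q\geqslant 0$, so its modulus is less than one. The proof needs no quadratic equation, no root criterion and no separate treatment of the eigenvalue $1$. The same formula confines the spectrum of the preconditioned matrix to a circular sector.

*Keywords:* three-by-three block saddle-point problem; block triangular preconditioner; matrix splitting; unconditional convergence

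*MSC 2020:* 65F08, 65F10

## 1. Introduction

Quadratic programming [5] and mixed finite element methods for magnetohydrodynamics [6] are two sources of three-by-three block saddle-point problems. After a change of sign in the second block row, such a problem reads

$$
\mathcal A\mathbf x=\begin{pmatrix}A&B^\top&0\\-B&0&-C^\top\\0&C&0\end{pmatrix}\begin{pmatrix}x\\y\\z\end{pmatrix}=\begin{pmatrix}f\\-g\\h\end{pmatrix}\equiv b,\tag{1.1}
$$

with a symmetric positive definite (SPD) block $A\in\mathbb R^{n\times n}$ and blocks $B\in\mathbb R^{m\times n}$, $C\in\mathbb R^{p\times m}$ of full row rank.

Many preconditioners are available for (1.1). Huang and Ma [7] analyzed a block diagonal one built from Schur complements, and Xie and Li [10] gave three variants of it. Cao [4] applied to (1.1) the shift-splitting of Bai, Yin and Su [3]. Aslani and Salkuyeh [2] studied a block triangular preconditioner free of Schur complements, and Aslani et al. [1] a parameterized block LU preconditioner. The convergence theorems in [1] and [2] impose conditions on the parameters beyond positivity.

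Drawing on Zhu et al. [13], Li and Xiong [8] introduced the NBT preconditioner. Their main result, [8, Theorem 2.1], states that the associated iteration converges for all positive parameters. Their proof, the only earlier one known to us, first excludes the eigenvalue $1$. It then eliminates two blocks of an eigenvector, derives a real quadratic equation for the eigenvalue, and applies a root criterion from Young [11]. The same route is taken in [2] for a different splitting.

In this paper, we prove the theorem of Li and Xiong by evaluating the quadratic forms of the two splitting matrices at an eigenvector. This device is classical. It underlies the Householder–John theorem on $P$-regular splittings, and a related computation is used for shift-splittings by Salkuyeh et al. [9]. Zhang and Benzi [12] proved convergence of $P$-regular splittings $M-N$ of non-Hermitian positive definite matrices when $N$ is Hermitian. Their result does not apply directly here, because $\mathcal A+\mathcal A^\top$ is singular and the second matrix of the NBT splitting is not symmetric. Our contribution is the observation that, for the NBT splitting and a nonzero eigenvalue, one quadratic form equals the complex conjugate of the other plus a positive number. None of the cited results is used in the proofs.

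Section 2 recalls the NBT iteration and proves its convergence. Section 3 draws a consequence for the spectrum of the preconditioned matrix, and Section 4 concludes.

## 2. The NBT preconditioner and its convergence

Throughout, $(\cdot)^*$ is the conjugate transpose, $\|\cdot\|$ the Euclidean norm and $\varrho(\cdot)$ the spectral radius. For $\alpha,\beta>0$, the splitting of [8] is $\mathcal A=P-Q$, where

$$
P=\begin{pmatrix}A&B^\top&0\\-B&\alpha I&-C^\top\\0&0&\beta I+\frac1\alpha CC^\top\end{pmatrix},\qquad
Q=\begin{pmatrix}0&0&0\\0&\alpha I&0\\0&-C&\beta I+\frac1\alpha CC^\top\end{pmatrix}.\tag{2.1}
$$

The matrix $P$ is the NBT preconditioner. It is nonsingular, since

$$\det P=\alpha^m\det(A+\alpha^{-1}B^\top B)\det(\beta I+\alpha^{-1}CC^\top)>0.$$

**NBT iteration method** ([8]). Starting from any $\mathbf x^{(0)}\in\mathbb R^{n+m+p}$, solve

$$
P\mathbf x^{(k+1)}=Q\mathbf x^{(k)}+b,\qquad k=0,1,2,\ldots\tag{2.2}
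$$

Its iteration matrix is $\mathcal T=P^{-1}Q$. If $\varrho(\mathcal T)<1$, then $\mathcal A=P(I-\mathcal T)$ is nonsingular and the error $\mathbf x^{(k)}-\mathbf x=\mathcal T^k(\mathbf x^{(0)}-\mathbf x)$ tends to zero.

**Theorem 2.1.** *Let $A\in\mathbb R^{n\times n}$ be SPD, and let $B\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{p\times m}$ have full row rank. Then, for all $\alpha,\beta>0$, we have $\varrho(\mathcal T)<1$, so the iteration (2.2) converges to the unique solution of (1.1) from every initial vector.*

*Proof.* Let $Ql=\lambda Pl$ with $\lambda\neq0$ and a complex vector $l=(u;v;w)\neq0$. The first block row gives

$$
B^\top v=-Au.\tag{2.3}
$$

If $u=0$, then $v=0$ by (2.3) and the rank of $B$. The second block row then reads $C^\top w=0$, so $w=0$ by the rank of $C$, contrary to $l\neq0$. Hence $a:=u^*Au>0$.

Put

$$
q:=l^*Ql=\alpha\|v\|^2+\frac1\alpha\|C^\top w\|^2+\beta\|w\|^2-w^*Cv.\tag{2.4}
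$$

Then $\operatorname{Re}q\geqslant0$, because

$$
|w^*Cv|\leqslant\|v\|\,\|C^\top w\|\leqslant\frac12\Big(\alpha\|v\|^2+\frac1\alpha\|C^\top w\|^2\Big).\tag{2.5}
$$

In (2.1), the lower right two-by-two block of $P$ is the transpose of that of $Q$, so it contributes $\bar q$ to $l^*Pl$. By (2.3),

$$
l^*Pl=u^*(Au+B^\top v)-(B^\top v)^*u+\bar q=a+\bar q.
$$

Since $|a+\bar q|^2=|q|^2+2a\operatorname{Re}q+a^2>|q|^2$, the equation $l^*Ql=\lambda\,l^*Pl$ yields

$$
\lambda=\frac{q}{a+\bar q},\qquad|\lambda|<1.\tag{2.6}
$$

Thus $\varrho(\mathcal T)<1$. □

**Remark 2.1.** For comparison, the proof in [8] shows that $\lambda\ne1$ and then, for $\|v\|=1$, arrives at

$$
(\alpha+s)\lambda^2-(2\alpha+s-c)\lambda+\alpha=0,
$$

where $s=v^*BA^{-1}B^\top v$ and $c=v^*C^\top(\beta I+\alpha^{-1}CC^\top)^{-1}Cv$. The root criterion requires $0<c<4\alpha+2s$, and [8] asserts this condition only in non-strict form. Writing that proof in full takes two further steps. One is an upper bound for $c$, such as $c<\alpha$, which follows from the singular value decomposition of $C$. The other is the case $c=0$, where the roots are $1$ and $\alpha/(\alpha+s)$ and the first must be discarded. Neither step arises in the proof above.

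**Remark 2.2.** Formula (2.6) reflects a connection with the shift-splittings of [3], [4], [9]. Put $S=BA^{-1}B^\top$ and let $\widetilde Q$ be the lower right two-by-two block of $Q$. Eliminating the first unknown turns $P$ into $\widetilde P=\widetilde Q^\top+\operatorname{diag}(S,0)$ and $\mathcal A$ into $\widetilde{\mathcal A}=\widetilde P-\widetilde Q$. The matrix $H=\widetilde P+\widetilde Q$ is symmetric, and it is positive definite by (2.4) and (2.5). Therefore

$$
\widetilde P=\tfrac12(H+\widetilde{\mathcal A}),\qquad\widetilde Q=\tfrac12(H-\widetilde{\mathcal A})
$$

is a shift-splitting of the reduced system, with an SPD shift that is not block diagonal.

## 3. Spectral properties of the preconditioned matrix $P^{-1}\mathcal A$

Since $P^{-1}\mathcal A=I-\mathcal T$, Theorem 2.1 shows that every eigenvalue $\theta$ of $P^{-1}\mathcal A$ satisfies $|1-\theta|<1$, which is [8, Lemma 3.1]. Taking arguments in (2.6) reduces this disk to one third of its area.

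**Corollary 3.1.** *Under the assumptions of Theorem 2.1, every eigenvalue $\theta\neq1$ of $P^{-1}\mathcal A$ satisfies*

$$
|1-\theta|<1\qquad\text{and}\qquad|\arg(1-\theta)|<\frac\pi3.
$$

*Proof.* Use the notation of the preceding proof with $\lambda=1-\theta\neq0$. By (2.6), $q\neq0$. Let $d$ be the sum of the first three terms on the right of (2.4). By (2.5), $|q-d|\leqslant d/2$, so $d>0$ and $|\arg q|\leqslant\arcsin\frac12=\pi/6$. As $a>0$, it follows that $|\arg(a+\bar q)|<\pi/6$. Now (2.6) gives $|\arg\lambda|<\pi/3$. □

## 4. Conclusions

We have reproved the convergence theorem of Li and Xiong under its original assumptions: $A$ is SPD, $B$ and $C$ have full row rank, and $\alpha,\beta>0$. The proof uses the identity $\lambda=q/(a+\bar q)$ and the Cauchy–Schwarz inequality. The same identity places the spectrum of the preconditioned matrix in a sector with vertex $1$, radius $1$ and opening angle $2\pi/3$.
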